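# Efficiency limits for covariate selection with one set per treatment arm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The covariate selection algorithms of de Luna & Waernbaum (2005) return two sets of covariates, one for each potential outcome. When a single set serves both outcomes, the parents of the outcome are known to be the most efficient choice. This paper determines how far that conclusion fails when the two sets may differ. We consider fully observed directed acyclic graphs, variables with finitely many values and exact matching, and we compare asymptotic standard errors for the average treatment effect. The sets given by the treatment-first algorithm can beat both the outcome-first sets and the parents of the outcomes by a factor approaching $(1+\sqrt2)/2$, and never by more. The outcome-first sets can beat the parents by an arbitrarily large factor if the covariates are strongly dependent, even with treatment probabilities close to one half. There are also graphs with $16k+4$ covariates on which every list of fewer than $2^k$ valid pairs of sets loses an unbounded factor in the worst case. Finally, we characterize the graphs that have a uniformly best pair and show that recognizing them is coNP-complete.

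Keywords: Adjustment sets, Asymptotic variance, Exact matching, Graphical models, Potential outcomes.

JEL: C14

## 1 Introduction

In the potential outcome framework, the average effect of a binary treatment is a difference between two means, $E(Y_1)$ and $E(Y_0)$. They need not be adjusted for the same covariates. Accordingly, de Luna & Waernbaum (2005) drew one graph for each potential outcome and selected covariates separately in the two arms. Their Algorithm A starts from the parents $\mathbf X_T$ of the treatment and reduces them to a minimal set $\mathbf Q_j$ for arm $j$. Their Algorithm B starts from the parents $\mathbf X_j$ of $Y_j$ and reduces them to a minimal set $\mathbf Z_j$. The effect is then estimated with $(\mathbf Q_0,\mathbf Q_1)$ or $(\mathbf Z_0,\mathbf Z_1)$; see also de Luna, Waernbaum & Richardson (2011).

Later work appears to rank these choices. Rotnitzky & Smucler (2020), extending results of Henckel, Perković & Maathuis (2022) for linear models, proved that $\mathbf X_j$ minimizes the asymptotic variance for $E(Y_j)$ under every distribution compatible with the graph, and that $\mathbf Z_j$ is best among minimal sets. The same holds for a contrast estimated with one common set. Earlier results in this direction are due to Hahn (2004) and White & Lu (2011). The simulations of Persson et al. (2017), which pool the sets of the two arms, also favour Algorithm B.

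A uniformly best set is known to be lacking in some graphs with hidden variables (Henckel et al. 2022, Runge 2021), for time-dependent adjustment (Rotnitzky & Smucler 2020), and for the effect on the treated (Okubo 2026). See also *Uniformly optimal nonparametric adjustment* (2026) for a recent characterization. These comparisons do not let the set depend on the arm.

In this paper all covariates are observed, treatment is given once, and the parameter is the ordinary average effect. Although $\mathbf X_0$ and $\mathbf X_1$ are optimal for their own arms, the pair $(\mathbf X_0,\mathbf X_1)$ need not be optimal for the difference. Table 1 gives the exact worst-case comparison of the three pairs, with $\sigma$ denoting the asymptotic standard error. The three entries below the diagonal are the new ones. By the results just cited, all three equal 1 when $\mathbf X_0=\mathbf X_1$.

Table 1: The smallest $C$ such that $\sigma(\text{row})\le C\,\sigma(\text{column})$ for all graphs and distributions satisfying (A.1-A.3) below.

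| | $(\mathbf Q_0,\mathbf Q_1)$ | $(\mathbf Z_0,\mathbf Z_1)$ | $(\mathbf X_0,\mathbf X_1)$ |
|---|---|---|---|
| $(\mathbf Q_0,\mathbf Q_1)$ | 1 | $\infty$ | $\infty$ |
| $(\mathbf Z_0,\mathbf Z_1)$ | $(1+\sqrt2)/2$ | 1 | $\infty$ |
| $(\mathbf X_0,\mathbf X_1)$ | $(1+\sqrt2)/2$ | $\infty$ | 1 |

We also show that no other rule based on the graph has bounded loss in general. On some graphs, any list of candidates that guarantees a bounded loss has exponential length.

Section 2 sets out the model and the estimators, and gives an example with three covariates. Section 3 collects the graphical tools. Section 4 proves Table 1 and characterizes the graphs with an optimal pair. Section 5 contains the lower bounds for general rules, and Section 6 discusses the scope of the results.

## 2 Framework: Two outcomes and two covariate sets

### 2.1 The model

Let $\mathbf X$ be a finite set of covariates, $T\in\{0,1\}$ the treatment, and $Y_0,Y_1$ real potential outcomes. We observe independent copies of $(\mathbf X,T,Y_T)$ and wish to estimate $\theta=E(Y_1-Y_0)$. Throughout we assume the following.

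(A.1) The distribution factorizes according to a directed acyclic graph $\mathcal G$ on $\mathbf X\cup\{T,Y_0,Y_1\}$ in which $T$, $Y_0$ and $Y_1$ have no children.

(A.2) $0<P(T=1\mid\mathbf X)<1$.

(A.3) Every variable takes finitely many values. The number of values is not restricted.

The parents of $T$ and $Y_j$ are denoted $\mathbf X_T$ and $\mathbf X_j$. Deleting $Y_{1-j}$ from $\mathcal G$ gives the graph $\mathcal G_j^R$ of de Luna & Waernbaum (2005). Placing both outcomes in one graph is only a convenience, since no variance below depends on their joint distribution given $\mathbf X$.

**Definition 1** *A set $\mathbf V\subseteq\mathbf X$ is valid for arm $j$ if it d-separates $T$ and $Y_j$. It is minimal if no proper subset is valid for that arm. A pair $(\mathbf V_0,\mathbf V_1)$ is valid if $\mathbf V_j$ is valid for arm $j$, $j=0,1$.*

Both $\mathbf X_T$ and $\mathbf X_j$ are valid for arm $j$, and each contains exactly one minimal valid set (de Luna & Waernbaum 2005, Proposition 9). These are $\mathbf Q_j\subseteq\mathbf X_T$ and $\mathbf Z_j\subseteq\mathbf X_j$.

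### 2.2 Estimation by exact matching

For a valid pair, let $\hat m_j(v)$ be the mean outcome of the units with $T=j$ and $\mathbf V_j=v$, or zero if there are none. Exact matching, with all available matches used, gives

$$\hat\theta=\frac1n\sum_{i=1}^n\{\hat m_1(\mathbf V_{1i})-\hat m_0(\mathbf V_{0i})\}.$$

Write $T_j=1\{T=j\}$, $p_j(\mathbf V)=P(T=j\mid\mathbf V)$, $m_j(\mathbf V)=E(Y_j\mid\mathbf V)$ and

$$\varphi_j(\mathbf V)=m_j(\mathbf V)+\frac{T_j\{Y_j-m_j(\mathbf V)\}}{p_j(\mathbf V)}.$$

By the delta method, $\sqrt n(\hat\theta-\theta)$ is asymptotically normal with mean zero and variance

$$\sigma^2(\mathbf V_0,\mathbf V_1)=\operatorname{Var}\{\varphi_1(\mathbf V_1)-\varphi_0(\mathbf V_0)\}.$$

Up to centring, $\varphi_j$ is the usual influence function of non-parametric adjustment (Hahn 1998, Rotnitzky & Smucler 2020). We write $\|f\|^2=E(f^2)$.

### 2.3 Gain due to omitted covariates

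The following example is the source of the unbounded gains in Sections 4.2 and 5. By a sign we mean a variable that is uniform on $\{-1,1\}$.

**Example 2** *Fix $0<\gamma<1/2$ and $0<\delta<1$. Let $A_0,A_1$ be signs with $E(A_0A_1)=1-\delta$, and let $B$ be a sign independent of $(A_0,A_1)$. Put*

$$\pi=P(T=1\mid\mathbf X)=\tfrac12+\gamma B,\qquad Y_1=\pi A_0+(1-\pi)A_1,\qquad Y_0=\tfrac12(A_0+A_1).$$

Here $\mathbf X_0=\{A_0,A_1\}$ and $\mathbf X_1=\{A_0,A_1,B\}$. Since $\varphi_j(\mathbf X_j)=Y_j$ and $Y_1-Y_0=\gamma B(A_0-A_1)$,

$$\sigma^2(\mathbf X_0,\mathbf X_1)=2\gamma^2\delta. \tag{1}$$

Now omit a different covariate in each arm, and use the valid pair $\mathbf V_0=\{A_0\}$, $\mathbf V_1=\{A_1,B\}$. Then $p_0=1/2$, $p_1=\pi$, $m_0=(1-\delta/2)A_0$ and $m_1=(1-\delta\pi)A_1$. Substitution gives

$$\varphi_1(\mathbf V_1)=TA_0+(1-T)A_1+\delta(T-\pi)A_1,$$
$$\varphi_0(\mathbf V_0)=TA_0+(1-T)A_1-\delta(T-\tfrac12)A_0.$$

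The leading terms cancel. As $\|T-\pi\|$ and $\|T-\frac12\|$ are at most $1/2$,

$$\sigma^2(\mathbf V_0,\mathbf V_1)\le\|\varphi_1(\mathbf V_1)-\varphi_0(\mathbf V_0)\|^2\le\delta^2. \tag{2}$$

Each mean is estimated less precisely than before, but the two errors are almost the same. The situation resembles that of seemingly unrelated regressions (Zellner 1962), where equations with different regressors should not be optimized one at a time.

## 3 Graphical tools

### 3.1 Open walks and conditional independence

A walk is a sequence of adjacent nodes in which repetitions are allowed. It is open given $\mathbf V$ if each visit as a collider is to a node in $\mathbf V$ and each other visit is to a node outside $\mathbf V$. Two nodes outside $\mathbf V$ are d-separated by $\mathbf V$ if and only if no open walk joins them (Shachter 1998). The nodes $T,Y_0,Y_1$ can occur only at the ends of a walk that is open given $\mathbf V\subseteq\mathbf X$.

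For $S\in\{T,Y_0,Y_1\}$, let $S^+$ consist of $S$ and its parents.

**Lemma 3** *Let $S,S',S''$ be $T,Y_0,Y_1$ in some order. If $\mathbf V\subseteq\mathbf X$ d-separates $S$ from $S'$, then $S^+\perp\!\!\!\perp S'^+\mid\mathbf V$. If it also d-separates $S$ from $S''$, then $S^+\perp\!\!\!\perp(S'^+,S''^+)\mid\mathbf V$.*

**Proof.** An open walk from $S^+\setminus\mathbf V$ to $S'^+\setminus\mathbf V$, possibly of length zero, extends to an open walk from $S$ to $S'$ by adding arrows at its ends where needed. Hence these two sets are disjoint and d-separated by $\mathbf V$. The same applies to $S''$. A set that is d-separated from each of two sets is d-separated from their union, and d-separation implies conditional independence. ■

Our constructions use deterministic relations and leave some arrows inactive. This is done only to simplify the calculations.

**Remark 4** *Enlarge the ranges so that each variable has at least two values. The variance of a valid pair is continuous in the conditional probability tables while the entries for $T$ stay in $(0,1)$. Indeed, the $\varphi_j$ are locally bounded and converge on every cell of positive limiting probability. The strictly positive distributions faithful to $\mathcal G$ are dense (Meek 1995). Thus any finite collection of strict inequalities between multiples of such variances also holds for a strictly positive, faithful distribution.*

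### 3.2 A variance decomposition

Let $\mu_j=E(Y_j\mid\mathbf X)$ and $v_j=\operatorname{Var}(Y_j\mid\mathbf X)$, both functions of $\mathbf X_j$, and let $\tau=\mu_1-\mu_0$. For a valid pair put

$$D_j=\Big\{\frac{T_j}{p_j(\mathbf V_j)}-1\Big\}\{\mu_j-m_j(\mathbf V_j)\},\qquad N_j(\mathbf V_j)=E\Big\{\frac{v_j}{p_j(\mathbf V_j)}\Big\},$$

and $\Delta_j=N_j(\mathbf V_j)-N_j(\mathbf X_j)$.

**Proposition 5** *For every valid pair, $\Delta_j\ge0$ and*

$$\sigma^2(\mathbf V_0,\mathbf V_1)=N_0(\mathbf V_0)+N_1(\mathbf V_1)+\|\tau-\theta+D_1-D_0\|^2. \tag{3}$$

*Consequently,*

$$\sigma^2(\mathbf V_0,\mathbf V_1)-\sigma^2(\mathbf X_0,\mathbf X_1)=\Delta_0+\Delta_1+\|D_1-D_0\|^2-2E(\mu_0D_1)-2E(\mu_1D_0). \tag{4}$$

*Moreover, $E(\mu_{1-j}D_j)=0$ if $\mathbf V_j$ d-separates $Y_{1-j}$ from $T$ or from $Y_j$.*

**Proof.** By Lemma 3, $P(T=j\mid\mathbf V_j,\mathbf X_j)=p_j(\mathbf V_j)$. Hence $E(D_j\mid\mathbf V_j,\mathbf X_j)=0$, so $E(D_j)=E(\mu_jD_j)=0$. Also $E\{p_j(\mathbf V_j)\mid\mathbf X_j\}=p_j(\mathbf X_j)$, and Jensen's inequality gives $\Delta_j\ge0$.

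We have $\varphi_j(\mathbf V_j)=\mu_j+D_j+T_j(Y_j-\mu_j)/p_j(\mathbf V_j)$. The last term has mean zero given $(\mathbf X,T)$ and second moment $N_j(\mathbf V_j)$. Together with $T_0T_1=0$, this gives (3). Since $D_j=0$ when $\mathbf V_j=\mathbf X_j$, expanding the square gives (4).

If $\mathbf V_j$ d-separates $Y_{1-j}$ from $T$, Lemma 3 gives $T\perp\!\!\!\perp(\mathbf X_0,\mathbf X_1)\mid\mathbf V_j$, so $E(D_j\mid\mathbf V_j,\mathbf X_0,\mathbf X_1)=0$. If it d-separates $Y_{1-j}$ from $Y_j$, then $\mathbf X_j\perp\!\!\!\perp(T,\mathbf X_{1-j})\mid\mathbf V_j$, so $E(D_j\mid\mathbf V_j,T,\mathbf X_{1-j})=0$. ■

In particular, a set that is valid for both arms and used in both never improves on $(\mathbf X_0,\mathbf X_1)$.

## 4 Theory for the efficiency of the selected sets

### 4.1 Algorithm A

Arm by arm, $\mathbf Q_j$ is no better than $\mathbf Z_j$ or $\mathbf X_j$. For the difference it can be better, by a factor that has a sharp universal bound.

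**Theorem 6** *Suppose that, for $j=0,1$, $\mathbf V_j$ is valid for arm $j$ and is either minimal or contained in $\mathbf X_j$. Then*

$$\sigma(\mathbf V_0,\mathbf V_1)\le\frac{1+\sqrt2}{2}\,\sigma(\mathbf Q_0,\mathbf Q_1).$$

*There is a graph with five covariates on which the constant cannot be lowered, either for $(\mathbf Z_0,\mathbf Z_1)$ or for $(\mathbf X_0,\mathbf X_1)$.*

**Proof.** We first show that

$$P(T=j\mid\mathbf Q_j,\mathbf V_j)=p_j(\mathbf Q_j). \tag{5}$$

If $\mathbf V_j\subseteq\mathbf X_j$, this is Lemma 3 applied to $\mathbf Q_j$. If $\mathbf V_j$ is minimal, let $\mathcal M$ be the moral graph of $T$, $Y_j$ and their ancestors. Minimal d-separators of $T$ and $Y_j$ are minimal separators in $\mathcal M$ (Tian, Paz & Pearl 1998), and separation in $\mathcal M$ implies conditional independence (Lauritzen et al. 1990).

The component of $Y_j$ in $\mathcal M-\mathbf V_j$ contains no neighbour of $T$, and hence no node of $\mathbf Q_j$. It therefore lies in the component of $Y_j$ in $\mathcal M-\mathbf Q_j$. By minimality, each node of $\mathbf V_j$ has a neighbour in the former component, so $\mathbf V_j\setminus\mathbf Q_j$ lies in the latter. Thus $\mathbf Q_j$ separates $\mathbf V_j\setminus\mathbf Q_j$ from $T$, which proves (5).

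Next put $s_j=m_j(\mathbf V_j)-m_j(\mathbf Q_j)$, $e_j=Y_j-m_j(\mathbf V_j)$ and

$$a_j=\varphi_j(\mathbf Q_j)-m_j(\mathbf Q_j)=\frac{T_j(s_j+e_j)}{p_j(\mathbf Q_j)},\qquad b_j=\varphi_j(\mathbf V_j)-m_j(\mathbf Q_j)=s_j+\frac{T_je_j}{p_j(\mathbf V_j)}.$$

By Lemma 3, $Y_j$ is independent of $(T,\mathbf X_T)$ given $\mathbf V_j$, and also given $\mathbf Q_j$. Hence, given $(T,\mathbf X_T,\mathbf V_j)$, the residual $e_j$ has mean zero and a variance $u_j$ that depends only on $\mathbf V_j$. Further,

$$E\{m_j(\mathbf V_j)\mid\mathbf X_T\}=E(Y_j\mid\mathbf X_T)=m_j(\mathbf Q_j).$$

It follows that $E(a_j\mid\mathbf X_T)=E(b_j\mid\mathbf X_T)=0$. With $g=m_1(\mathbf Q_1)-m_0(\mathbf Q_0)$, a function of $\mathbf X_T$, we obtain

$$\sigma^2(\mathbf Q_0,\mathbf Q_1)=\operatorname{Var}(g)+\|a_1-a_0\|^2,\qquad\sigma^2(\mathbf V_0,\mathbf V_1)=\operatorname{Var}(g)+\|b_1-b_0\|^2. \tag{6}$$

By (5),

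$$E(a_jb_j)=E\Big[\frac{T_j}{p_j(\mathbf Q_j)}\Big\{s_j^2+\frac{u_j}{p_j(\mathbf V_j)}\Big\}\Big]=E\Big\{s_j^2+\frac{u_j}{p_j(\mathbf V_j)}\Big\}=\|b_j\|^2.$$

Equivalently, $\|b_j-a_j/2\|=\|a_j\|/2$. Since $a_0a_1=0$, we also have $\|a_0\|+\|a_1\|\le\sqrt2\,\|a_1-a_0\|$. Therefore

$$\|b_1-b_0\|\le\tfrac12\|a_1-a_0\|+\tfrac12(\|a_0\|+\|a_1\|)\le\frac{1+\sqrt2}{2}\|a_1-a_0\|, \tag{7}$$

and the bound follows from (6).

For sharpness, take the covariates $U_0,U_1,W,W_0,W_1$ and the arrows

$$U_0\to U_1,\qquad U_j\to T,\qquad U_j\to W_j\leftarrow W,\qquad W_j\to Y_j\qquad(j=0,1).$$

The empty set is valid for neither arm. Every path from $T$ to $Y_j$ contains $U_j$ as a non-collider or $W_{1-j}$ as a collider, so $\{U_j\}$ is valid for arm $j$. Hence $\mathbf Q_j=\{U_j\}$ and $\mathbf Z_j=\mathbf X_j=\{W_j\}$.

Let $r=1+\sqrt2$, $N\ge3$ and $0<\eta<1/2$. Take independent variables $L,J,W$, where $W$ is a sign, $J$ is uniform on $\{0,1\}$, and $P(L=i)=c\,r^{-2i}$ for $0\le i\le N-1$. Put $U_j=L+1\{J=j\}$. The pair $(U_0,U_1)$ determines $J$, so we may set $P(T=J\mid\mathbf X)=1-\eta$. Let $h(i)=r^i$ for $1\le i\le N-1$, let $h(0)=h(N)=0$, and put

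$$Y_1=W_1=h(U_1)W,\qquad Y_0=W_0=-h(U_0)W.$$

For $1\le i\le N-1$,

$$P(U_j=i)=\tfrac c2(r^2+1)r^{-2i},\qquad P(T=j\mid U_j=i)=\lambda:=\frac{(1-\eta)r^2+\eta}{r^2+1}.$$

Since $m_j(\mathbf Q_j)=0$, we get $\sigma^2(\mathbf Q_0,\mathbf Q_1)=c(N-1)(r^2+1)/\lambda$. On the other hand, the levels $1\le L\le N-2$ give

$$\sigma^2(\mathbf X_0,\mathbf X_1)=\|h(U_0)+h(U_1)\|^2\ge c(N-2)(r+1)^2.$$

As $N\to\infty$ and $\eta\to0$, the resulting lower bound on the variance ratio tends to $r^2(r+1)^2/(r^2+1)^2$. This equals $r^2/4$, because $r^2+1=2(r+1)$. ■

The observation behind (7), that a projection of a vector lies on the sphere having that vector as a diameter, has been used for posterior beliefs by Arieli et al. (2021). Related sharp inequalities for non-nested conditional expectations are due to Cichomski & Osękowski (2023).

**Remark 7** *With $d$ treatment levels and a parameter $\sum_jc_jE(Y_j)$, all $c_j\ne0$, the sharp constant is $(1+\sqrt d)/2$. Indeed, the $a_j$ still have disjoint supports, and (7) becomes*

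$$\Big\|\sum_jc_jb_j\Big\|\le\tfrac12\Big\|\sum_jc_ja_j\Big\|+\tfrac12\sum_j\|c_ja_j\|\le\frac{1+\sqrt d}{2}\Big\|\sum_jc_ja_j\Big\|.$$

*In the example, take a complete acyclic graph on the $U_j$, let $J$ be uniform on the $d$ levels, and set $c_jY_j=h(U_j)W$ and $r=1+\sqrt d$. Then $r+1$ and $r^2+1$ are replaced by $r+d-1$ and $r^2+d-1=2(r+d-1)$, so the limit is again $r^2/4$.*

### 4.2 Algorithm B

Algorithm B omits outcome predictors, and it may omit different ones in the two arms. It can therefore produce the cancellation of Example 2.

**Theorem 8** *There is a graph with five covariates with the following property. For all $0<\gamma<1/2$ and $0<\delta<1$, some distribution with $|P(T=1\mid\mathbf X)-\frac12|=\gamma$ satisfies*

$$\sigma^2(\mathbf Z_0,\mathbf Z_1)\le\delta^2,\qquad 2\gamma^2\delta=\sigma^2(\mathbf X_0,\mathbf X_1)\le\sigma^2(\mathbf Q_0,\mathbf Q_1).$$

*All four infinite entries of Table 1 are realized on this graph.*

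**Proof.** Take the covariates $I,A_0,A_1,B_0,B_1$ with the arrows $I\to T$, $A_0\to A_1$ and $I\to B_j\leftarrow A_j$, and let $\mathbf X_j=\{A_0,A_1,B_j\}$. Then $\mathbf Q_0=\mathbf Q_1=\{I\}$.

A valid subset of $\mathbf X_j$ must contain $B_j$, to block $T\leftarrow I\to B_j\to Y_j$. It must then contain $A_j$, to block $T\leftarrow I\to B_j\leftarrow A_j\to Y_j$. Given $\{A_j,B_j\}$, an open walk from $T$ can reach only $I,B_0,B_1$ and $Y_{1-j}$. Hence $\mathbf Z_j=\{A_j,B_j\}$.

Use the distribution of Example 2, with $I=B_1=B$ and $B_0$ constant. The displayed relations follow from (1), (2) and Proposition 5. Letting $\delta\to0$ gives the two infinite entries in the middle column.

For the last column, let $A_0$ be a sign and the other covariates constant, and put $Y_0=Y_1=A_0$ and $P(T=1\mid\mathbf X)=1/2$. The variances of $(\mathbf X_0,\mathbf X_1)$, $(\mathbf Z_0,\mathbf Z_1)$ and $(\mathbf Q_0,\mathbf Q_1)$ are then $0$, $1$ and $4$. ■

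Theorems 6 and 8 establish Table 1. The gain in Theorem 8 requires strong dependence between the two sets, and its order is the largest possible. To state this, let $\rho\ge0$ be the smallest number such that $|E(f_0f_1)|\le\rho\|f_0\|\|f_1\|$ for all functions $f_j$ of $\mathbf V_j$ with $E(f_j\mid\mathbf V_0\cap\mathbf V_1)=0$.

**Proposition 9** *If $\eta\le P(T=1\mid\mathbf X)\le1-\eta$ for some $\eta>0$, then every valid pair with $\rho<1$ satisfies*

$$\sigma^2(\mathbf X_0,\mathbf X_1)\le\frac{6}{\eta(1-\rho)}\,\sigma^2(\mathbf V_0,\mathbf V_1).$$

*For each fixed $\eta<1/2$, the order $1/(1-\rho)$ cannot be improved as $\rho\to1$.*

**Proof.** Write $m_j,p_j$ for $m_j(\mathbf V_j),p_j(\mathbf V_j)$, and put

$$g=m_1-m_0-\theta,\qquad F_1=g+\frac{\mu_1-m_1}{p_1},\qquad F_0=g-\frac{\mu_0-m_0}{p_0}.$$

Let $S^2=\|F_0\|^2+\|F_1\|^2$. The last term of (3) equals $\|T_1F_1+T_0F_0\|^2$, which is at least $\eta S^2$.

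Decompose $g=f+f_0+f_1$, with $f$ a function of $\mathbf V_0\cap\mathbf V_1$ and $f_0,f_1$ as in the definition of $\rho$. Then $\|g\|^2\ge(1-\rho)(\|f\|^2+\|f_0\|^2+\|f_1\|^2)$. Since $E(F_j\mid\mathbf V_j)=E(g\mid\mathbf V_j)$,

$$\|g\|^2=E\{F_1(f+f_1)\}+E(F_0f_0)\le\frac{S\|g\|}{\sqrt{1-\rho}}.$$

Finally, $\tau-\theta=p_1F_1+p_0F_0+(1-p_0-p_1)g$. Hence

$$\|\tau-\theta\|\le\sqrt2\,S+\|g\|\le\frac{(1+\sqrt2)S}{\sqrt{1-\rho}}.$$

The bound follows from (3), $\Delta_j\ge0$ and $(1+\sqrt2)^2<6$. In Example 2 with $\gamma=\frac12-\eta$ we have $\rho=1-\delta$, and the variance ratio is at least $2\gamma^2/(1-\rho)$. ■

### 4.3 Existence of an optimal pair

We call a valid pair optimal for $\mathcal G$ if no valid pair has a smaller variance under any distribution satisfying (A.1-A.3).

**Definition 10** *A set $\mathbf V$ that is valid for arm $j$ is a coupling set if it d-separates $Y_{1-j}$ neither from $T$ nor from $Y_j$.*

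**Theorem 11** *The following are equivalent: (i) $\mathcal G$ has an optimal pair; (ii) $(\mathbf X_0,\mathbf X_1)$ is optimal; (iii) there is no coupling set for either arm.*

**Proof.** Proposition 5 shows that (iii) implies (ii), and (ii) clearly implies (i).

Suppose that $(\mathbf V_0,\mathbf V_1)$ is optimal. Given any distribution, replace $Y_0$ by zero. This leaves $D_1$ and $\Delta_1$ unchanged and reduces the right side of (4) to $\Delta_1+\|D_1\|^2$. Optimality forces both terms to vanish, and by symmetry so do $\Delta_0$ and $D_0$. Thus $(\mathbf V_0,\mathbf V_1)$ always has the same variance as $(\mathbf X_0,\mathbf X_1)$, and (i) implies (ii).

It remains to show that (ii) fails if there is a coupling set $\mathbf V$, say for arm 1. We place signs along walks, in the manner of the completeness proofs for d-separation (Meek 1995). Take a walk from $T$ to $Y_0$ that is open given $\mathbf V$. Its $l\ge0$ collider visits divide it into $l+1$ segments, each with one source from which the arrows point away. Attach independent signs $\xi_0,\dots,\xi_l$ to these sources, in order from $T$. Each other non-collider visit copies the sign of its segment, and the $i$th collider visit receives $\xi_{i-1}-\xi_i$.

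Do the same, with new independent signs $\xi'_0,\dots,\xi'_{l'}$, on an open walk from $Y_1$ to $Y_0$. Let each covariate be the list of values attached to its visits. Every entry is fresh noise or a function of the parents, so this distribution factorizes according to $\mathcal G$.

The set $\mathbf V$ carries exactly the differences. Let $\mathcal E$ be the event that all differences on the first walk vanish, so that $P(\mathcal E)=2^{-l}$. On $\mathcal E$, the variable $\xi_0=\xi_l$ is still a sign given $\mathbf V$. Off $\mathcal E$, all the $\xi_i$ are determined by $\mathbf V$. Define $\mathcal E'$ likewise, and put

$$P(T=1\mid\mathbf X)=\tfrac12+\tfrac14\xi_0,\qquad Y_1=\xi_0',\qquad Y_0=M\xi_l\xi'_{l'}.$$

These are functions of $\mathbf X_T$, $\mathbf X_1$ and $\mathbf X_0$, respectively. We find $E(D_1\mid\mathbf X)=\frac12\xi_0\xi_0'1_{\mathcal E}1_{\mathcal E'}$, so $2E(\mu_0D_1)=M2^{-l-l'}$. By (4),

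$$\sigma^2(\mathbf X_0,\mathbf V)-\sigma^2(\mathbf X_0,\mathbf X_1)=\|D_1\|^2-M2^{-l-l'},$$

which is negative for large $M$. ■

If $\mathbf X_0=\mathbf X_1$, a set that is valid for one arm is valid for both, so there is no coupling set. In the other direction, failure can often be read from the output of the two algorithms.

**Corollary 12** *If $\mathbf Q_0\ne\mathbf Q_1$ and the outcomes have a common parent outside $\mathbf X_T$, then there is no optimal pair.*

**Proof.** Say $\mathbf Q_1\not\subseteq\mathbf Q_0$. Every subset of $\mathbf X_T$ that is valid for arm 1 contains $\mathbf Q_1$, so $\mathbf Q_0$ does not d-separate $T$ from $Y_1$. The common parent connects $Y_0$ and $Y_1$ given $\mathbf Q_0$. Hence $\mathbf Q_0$ is a coupling set. ■

## 5 Limits of selection from the graph

When no optimal pair exists, one might settle for a pair that is always within a constant factor of the best, or for a short list that always contains such a pair. Neither is available in general. We call a valid pair $K$-inefficient under a distribution if its variance exceeds $K$ times that of some valid pair.

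### 5.1 A family of graphs

Let $H$ be an undirected graph with three distinct vertices $s,y,t$. A route is an induced path from $s$ to $t$ through $y$. We define a directed graph $\mathcal G(H)$ as follows.

- Each vertex of $H-y$ is a covariate without parents.
- Each edge $e$ of $H-y$ gives a covariate $C_e$, whose parents are the two ends of $e$.
- Two further covariates $A_0,A_1$ have the single parent $t$.
- Every $C_e$ is a parent of $T$, $Y_0$ and $Y_1$. In addition, $s$ is a parent of $T$, $t$ is a parent of $Y_0$, and the neighbours of $y$ are parents of $Y_1$.

Representing undirected edges by conditioned colliders is a standard device; see Richardson & Spirtes (2002).

**Lemma 13** *(a) $\mathcal G(H)$ has a coupling set if and only if $H$ has a route.*

*(b) Let $R$ be a route, $K>0$ and $0<\gamma<1/2$. There is a distribution with $|P(T=1\mid\mathbf X)-\frac12|\le\gamma$ under which every valid pair with $\mathbf V_0\cap R\ne\emptyset$ is $K$-inefficient.*

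*(c) The same holds, with another distribution, for the valid pairs with $\mathbf V_0\cap R=\emptyset$.*

**Proof.** (a) Every valid set $\mathbf V$ contains all the $C_e$. Given such a set, an open walk passes between distinct vertices only through steps $u\to C_e\leftarrow v$. Hence two of $T,Y_0,Y_1$ are d-connected exactly when a path in $H-y-\mathbf V$, possibly of length zero, joins a parent of one to a parent of the other.

A set that is valid for arm 1 separates $s$ from the neighbours of $y$. The vertex $t$ cannot then be joined to both, so the set is not a coupling set for arm 1.

For a coupling set for arm 0, the vertices $s$ and $t$ lie in different components of $H-y-\mathbf V$, each containing a neighbour of $y$. Shortest paths from $s$ and from $t$ to the neighbours of $y$, together with $y$, form a route. Conversely, given a route, the $C_e$ and the vertices off the route form a coupling set for arm 0.

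(b) The graph $R-y$ consists of two paths, $R_s$ containing $s$ and $R_t$ containing $t$. Make the vertices independent, with the following laws. Those on $R_s$ are signs. The vertex $t$ has the law of the pair $(A_0,A_1)$ in Example 2, and the other vertices on $R_t$ are uniform on $\{-1,1\}^2$. Vertices off $R$ are constant.

Let the covariates $A_0,A_1$ be the coordinates of $t$. For an edge $e$ of $R-y$, let $C_e$ indicate that its ends are equal, and for other edges let $C_e=1$. Let $\mathcal E$ be the event that all $C_e$ equal 1. On $\mathcal E$ the vertices of $R_s$ share a value $B$, and those of $R_t$ share the value $(A_0,A_1)$.

Put $P(T=1\mid\mathbf X)=\frac12+\gamma s$. Define the outcomes as in Example 2 on $\mathcal E$, and as zero off $\mathcal E$. Here $Y_1$ reads its arguments from the two neighbours of $y$ on $R$. Conditionally on $\mathcal E$, we recover the distribution of Example 2.

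Every valid set determines $1_{\mathcal E}$, so the $\varphi_j$ and $D_j$ vanish off $\mathcal E$. Let $\mathbf V_0^*$ consist of the $C_e$, $A_0$ and the vertices off $R$. Let $\mathbf V_1^*$ consist of the $C_e$, $A_1$ and $s$. This pair is valid, and (1) and (2) give

$$\sigma^2(\mathbf V_0^*,\mathbf V_1^*)\le\delta^2P(\mathcal E),\qquad\sigma^2(\mathbf X_0,\mathbf X_1)=2\gamma^2\delta P(\mathcal E).$$

Now take a valid pair for which $\mathbf V_0$ meets $R$. If $\mathbf V_j$ meets $R_s$, it determines $B$ on $\mathcal E$, and so $E(D_j\mid\mathbf X)=0$. This applies to $\mathbf V_1$, which must meet $R_s$ in order to be valid. If $\mathbf V_0$ does not meet $R_s$, then it meets $R_t$ and determines $\mu_0$, so $D_0=0$.

In all cases the last two terms of (4) vanish, and $\sigma^2(\mathbf V_0,\mathbf V_1)\ge2\gamma^2\delta P(\mathcal E)$. It suffices to choose $\delta<2\gamma^2/K$.

(c) Keep the laws of the vertices and of the $C_e$, but make the covariates $A_0,A_1$ constant. Put $P(T=1\mid\mathbf X)=1/2$, and let both outcomes equal $1_{\mathcal E}$ times the first coordinate of the common value on $R_t$. Then $\sigma^2(\mathbf X_0,\mathbf X_1)=0$.

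If $\mathbf V_0$ misses $R$, then $m_0(\mathbf V_0)=0$ and $D_1-D_0=(2T-1)\{2Y_1-m_1(\mathbf V_1)\}$. This has absolute value at least 1 on $\mathcal E$. By (3), $\sigma^2(\mathbf V_0,\mathbf V_1)\ge P(\mathcal E)>0$. ■

### 5.2 Lists of candidate pairs

**Theorem 14** *For every $k\ge1$ there is a graph with $16k+4$ covariates and the following property. For every list of fewer than $2^k$ valid pairs, every $K>0$ and every $0<\gamma<1/2$, there is a distribution with $|P(T=1\mid\mathbf X)-\frac12|\le\gamma$ under which all pairs on the list are $K$-inefficient.*

**Proof.** Let $H$ have the vertices $u_0=s,u_1,\dots,u_k$ and $w_0=t,w_1,\dots,w_k$, and a vertex $y$ adjacent to $u_k$ and $w_k$. For $i=1,\dots,k$, add vertices $x_i^0,x_i^1$ adjacent to $u_{i-1}$ and $u_i$, and vertices $z_i^0,z_i^1$ adjacent to $w_{i-1}$ and $w_i$. Add also the edges $x_i^0z_i^1$ and $x_i^1z_i^0$. Then $H-y$ has $6k+2$ vertices and $10k$ edges, so $\mathcal G(H)$ has $16k+4$ covariates.

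Each $\omega\in\{0,1\}^k$ gives a route $R_\omega$, consisting of $y$, all the $u_i$ and $w_i$, and the vertices $x_i^{\omega_i}$ and $z_i^{\omega_i}$. If $\omega_i\ne\omega_i'$, the edge $x_i^{\omega_i}z_i^{\omega_i'}$ completes a path from $s$ to $t$ in $H-y$ that uses only vertices of $R_\omega$ and $R_{\omega'}$. A set that is valid for arm 0 can therefore miss at most one of the routes $R_\omega$.

Some $R_\omega$ thus meets the set $\mathbf V_0$ of every listed pair, and Lemma 13(b) applies. ■

### 5.3 Recognizing the favourable graphs

We use a theorem of Bienstock (1991), in the form stated by Lévêque et al. (2009, Section 2). Given an undirected graph and two non-adjacent vertices $x,y$ of degree two, it is NP-complete to decide whether an induced cycle contains both.

**Corollary 15** *Deciding whether $\mathcal G$ has an optimal pair is coNP-complete. Moreover, it is NP-hard to distinguish between the following two cases: (i) $(\mathbf X_0,\mathbf X_1)$ is optimal; (ii) for every valid pair and every $K$, there is a distribution under which that pair is $K$-inefficient.*

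**Proof.** By Theorem 11, a coupling set certifies that there is no optimal pair. It can be checked by three d-separation queries, each taking polynomial time.

For hardness, take an instance of Bienstock's problem. Let $s,t$ be the neighbours of $x$, and obtain $H$ by deleting $x$. Induced cycles through $x$ and $y$ correspond exactly to routes in $H$. If there is no route, $\mathcal G(H)$ is in case (i), by Lemma 13(a) and Theorem 11. If there is a route, it is in case (ii), by Lemma 13(b) and (c). ■

## 6 Discussion

Allowing one covariate set per arm changes the selection problem. The errors in the two estimated means may cancel, and the graph does not show when they will. Algorithm A can profit from this by up to a factor of about 1.21 in standard error, or 1.46 in variance. Algorithm B can profit without limit. This does not conflict with semi-parametric efficiency theory, because the gain exploits independences among the covariates, which adjustment for $(\mathbf X_0,\mathbf X_1)$ leaves unused.

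The results describe worst cases. The constant in Theorem 6 is approached with many covariate levels and treatment probabilities near zero and one, and we have not determined the sharp constant under a fixed overlap bound. The unbounded gains over $(\mathbf X_0,\mathbf X_1)$ use nearly collinear covariates and little residual variation in the outcomes. Proposition 9 shows that the collinearity cannot be avoided under fixed overlap. The absence of an optimal pair, in contrast, follows from the simple condition of Corollary 12. When that condition holds, finding the best pair requires information about the distribution as well as the graph.

Finally, we have treated the sets as given and the matches as exact. Nearest-neighbour matching on continuous covariates has a bias and a different limiting variance, and selecting the sets from data adds further uncertainty. Neither is covered here.
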